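# Convex minimization with a fixed-point constraint has no universally convergent algorithm beyond the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alakoya, Uzor, Mewomo and Yao (J. Inequal. Appl., 2022) gave a strongly convergent viscosity method for monotone inclusions that have a solution among the fixed points of a quasipseudocontraction $S$. We show that, from dimension three on, no black-box method extends this result to minimization over the fixed-point set or to nonexpansive viscosity mappings. Let $2\le r\le d-1$ and fix a nonzero linear objective on $\mathbb R^d$. For every randomized algorithm and every $\varepsilon>0$, there is a $C^\infty$ firmly nonexpansive $S$, with a compact $r$-dimensional fixed-point set, for which the iterates converge to a minimizer with probability less than $\varepsilon$. The algorithm may use exact values, all derivatives and implicit steps. The range of $r$ is sharp: for $r\in\{0,1,d\}$, a deterministic method using exact values of $S$ converges for every continuous quasipseudocontraction and every real-valued convex objective that has a constrained minimizer. In $\ell_2$, strong convergence cannot be guaranteed even when the minimizer is unique.

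**MSC:** 47J25; 47H09; 65K15; 90C25; 90C60

**Keywords:** Fixed-point constraint; Monotone inclusion; Quasipseudocontractions; Simple bilevel optimization; Oracle lower bound

## 1 Introduction

Constraints in signal recovery, network resource allocation and bilevel optimization are often available only as the fixed-point set $F(S)$ of a mapping $S$ on a real Hilbert space $H$. The basic model with such a constraint is the following:

$$\text{find } x^*\in F(S) \text{ such that } 0\in Gx^*+N_{F(S)}(x^*), \tag{1.1}$$

where $G$ is maximal monotone and $N_{F(S)}$ is the normal cone operator. If $G=\partial\varphi$ for a continuous convex function $\varphi$, then (1.1) reads

$$\text{minimize } \varphi(x) \text{ subject to } x\in F(S). \tag{1.2}$$

When $F(S)$ is the set of minimizers of a second convex function, (1.2) is the *simple bilevel problem*. If $G=I-f$ with $f$ nonexpansive, then (1.1) is the *hierarchical fixed-point problem*

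$$x^*=P_{F(S)}f(x^*). \tag{1.3}$$

For nonexpansive $S$, Moudafi [12] solved (1.3) when $f$ is a contraction, and Yamada [18] solved (1.1) when $G$ is Lipschitz and strongly monotone. Both methods converge strongly.

Less is known for a merely convex objective. In finite dimensions and under boundedness assumptions, Ogura and Yamada [15], Cabot [8] and Solodov [16] obtained iterates whose *distance to the solution set* tends to zero. Convergence of the whole sequence has been proved under additional conditions that relate the parameters to the growth of the constraint residual; see Cabot [8], Attouch and Czarnecki [2] (in continuous time) and Xu [17].

Alakoya et al. [1] studied a system of split monotone inclusions together with the constraint $x^*\in F(S)$, where $S$ is a Lipschitz quasipseudocontraction. Their Theorem 4.4 gives strong convergence to the solution selected by a contraction $f$ with any coefficient $\rho\in(0,1)$. They apply it to a system of convex minimization problems.

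**Remark 1.1** Two features of [1] lead to (1.1). First, that paper asks how far the range of $\rho$ can be enlarged, and the next value, $\rho=1$, gives (1.3). Second, the minima in [1, (5.6)] are taken over $F(S)$, as in (1.2), and [1, Theorem 5.3] asserts strong convergence for that problem. Its derivation from Theorem 4.4, however, covers only fixed points that minimize the objectives over the whole space. It does not apply when the constraint is active.

This suggests the following question.

> *Is there any algorithm whose iterates converge to a solution of (1.2), or of (1.3), whenever a solution exists, without an error bound or a similar condition on $S$?*

We show that in $\mathbb R^d$ the answer is yes exactly when $d\le2$. More precisely, let $r=\dim F(S)$. The algorithm knows the objective and accesses $S$ through the oracle of Definition 2.4.

1. If $2\le r\le d-1$, every randomized algorithm has worst-case success probability zero, in the sense of an infimum over instances. This holds for a linear objective, a compact $F(S)$ and a $C^\infty$ firmly nonexpansive $S$ (Theorem 4.3).
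2. In this smooth class on $\mathbb R^3$, suppose an algorithm converges almost surely to the minimizer whenever it is unique. Then on some other instance its iterates almost surely accumulate at every point of a unit segment (Theorem 4.4).
3. In $\ell_2$, the first conclusion holds for strong convergence even among instances with a unique minimizer (Theorem 4.5).
4. If $r\in\{0,1,d\}$, one deterministic method converges to the minimum-norm solution of (1.1) whenever a solution exists. Here $S$ is any continuous quasipseudocontraction on $\mathbb R^d$, evaluated exactly, and $G$ has full domain (Theorem 5.2).

The closest negative result known to us is due to Zhang et al. [19]. They showed that zero-respecting first-order methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps. This rules out a rate but leaves convergence open. Gilbert et al. [9] and Bolte and Pauwels [4] constructed smooth convex problems on which particular paths or methods fail to converge. Our lower bounds concern all methods and allow arbitrarily slow convergence.

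Several tools come from elsewhere. The oracle model extends the local oracles of Nemirovsky and Yudin [13]. Neumann [14] related the computation of fixed points to convex sets known only from outside. The deterministic core of our argument is that a recurring letter of a sequence cannot be identified in the limit, which is familiar in computable analysis [6]. Our smoothing adapts Kuiper's smooth norm on $c_0$ (see [5]). The convergent method uses Browder's regularization [7], coupled to an approximation of the feasible set as in Mosco [11].

Section 2 fixes the model. Section 3 constructs the hard mappings, and Section 4 proves the lower bounds. Section 5 treats the remaining dimensions. Section 6 returns to the problems of [1], and Section 7 concludes.

## 2 Preliminaries

Throughout, $H$ is a separable real Hilbert space, convergence means norm convergence, and derivatives are Fréchet derivatives. The dimension of a convex set is that of its affine hull.

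A mapping $S:H\to H$ with $F(S)\ne\emptyset$ is *quasipseudocontractive* if $\|Sx-p\|^2\le\|x-p\|^2+\|x-Sx\|^2$ for all $x\in H$ and $p\in F(S)$. Equivalently,

$$\langle x-Sx,\,x-p\rangle\ge0\qquad(x\in H,\ p\in F(S)). \tag{2.1}$$

Every nonexpansive mapping with a fixed point has this property. The next lemma is Minty's argument [10].

**Lemma 2.1** *Let $S$ be a continuous quasipseudocontraction and let $\{z_i\}$ be dense in $H$. Then*

$$F(S)=\{p:\langle z_i-Sz_i,\,z_i-p\rangle\ge0\text{ for all }i\}.$$

*In particular, $F(S)$ is closed and convex.*

*Proof* One inclusion is (2.1). If $p$ lies in the right-hand side, then $\langle z-Sz,z-p\rangle\ge0$ for all $z$ by continuity. Take $z=p-s(p-Sp)$, divide by $s$ and let $s\downarrow0$. This gives $Sp=p$. □

**Lemma 2.2** (see [3])

(i) *The sum of two maximal monotone operators, one of which has full domain, is maximal monotone. The zero set of a maximal monotone operator is closed and convex. It is a singleton if the operator is strongly monotone.*

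(ii) *A maximal monotone operator on $\mathbb R^d$ with full domain is locally bounded and has a closed graph.*

(iii) *Let $g_0:H\to\mathbb R$ be convex and differentiable. Then $S=(I+\nabla g_0)^{-1}$ and $I-S$ are firmly nonexpansive on $H$. The Moreau envelope $g(z)=g_0(Sz)+\frac12\|z-Sz\|^2$ is convex, and $\nabla g=I-S$.*

**Definition 2.3** The class $\mathcal S(H)$ consists of the mappings $S=I-\nabla g$, where $g:H\to[0,\infty)$ is convex and $C^\infty$, $\nabla g$ is $1$-Lipschitz, and $g^{-1}(0)$ is nonempty and bounded.

Such an $S$ is firmly nonexpansive [3], and $F(S)=g^{-1}(0)=\operatorname{argmin}g$. It satisfies all the assumptions on $S$ in [1].

**Definition 2.4** A *query* is a maximal monotone, strongly monotone operator $\Phi$ on $H$. Its *center* is its unique zero. For $S=I-\nabla g\in\mathcal S(H)$, the *answer* consists of the unique point $z$ with

$$0\in z-Sz+\Phi z, \tag{2.2}$$

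together with the germ of $g$ at $z$, that is, the class of functions that agree with $g$ on some neighborhood of $z$.

A *deterministic algorithm* is any rule that assigns to each finite list of answers an output in $H$ and a next query. We write $x_n$ for the output after $n$ answers.

A *randomized algorithm* is a family of deterministic algorithms indexed by a seed from a probability space. We require only that, for each fixed $S$, the outputs and the centers of the queries are measurable functions of the seed.

**Remark 2.5** The query $\Phi=N_{\{x\}}$ reveals $g(x)$, $Sx$ and all derivatives at $x$. The query $\Phi z=(z-x)/\lambda$ evaluates a resolvent of $I-S$. For a contraction $f$ and $s\in(0,1)$, the query $\Phi=\frac{s}{1-s}(I-f)$ solves $z=sf(z)+(1-s)Sz$.

Memory and computation are unrestricted. A method that makes finitely many queries per iteration fits the model by repeating outputs. Inertia, self-adaptive steps, line searches, averaging and restarts are therefore all covered.

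We will use the function

$$\chi(s)=\int_0^s\exp(-1/u)\,du\quad(s>0),\qquad \chi(s)=0\quad(s\le0).$$

It is convex, nondecreasing and $C^\infty$. On $(0,\infty)$ it is strictly increasing and satisfies $0<\chi(s)\le s$. Each of its derivatives vanishes at $0$ faster than any power of $s$.

## 3 Proposed construction

We first encode countably many constraints in one smooth mapping, in such a way that only finitely many of them are visible near any infeasible point.

Call a family $\mathcal L$ of nonnegative convex $C^\infty$ functions *uniform* if, for each $j\ge0$ and each bounded set, the $j$th derivatives of its members have a common bound on that set. Call a sequence $\ell=(\ell_n)_{n\ge1}$ in $\mathcal L$ *admissible* if $C_\ell=\bigcap_n\ell_n^{-1}(0)$ is nonempty and bounded.

**Lemma 3.1** *Let $\mathcal L$ be uniform. To each admissible $\ell$ one can assign $S_\ell=I-\nabla g_\ell\in\mathcal S(H)$ so that:*

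(i) *$F(S_\ell)=C_\ell$;*

(ii) *for each $z\notin C_\ell$ there is $N$ such that $g_{\ell'}=g_\ell$ near $z$ for every admissible $\ell'$ with the same first $N$ terms as $\ell$.*

*Proof* Put $\theta(a)=\chi(2a-1)/\chi(1)$. This convex function vanishes exactly on $(-\infty,\frac12]$, and $\theta(1)=1$. Define

$$\Psi(x,s)=\sum_{n\ge1}\theta\Big(\frac{2^{-n}\ell_n(x)}{s}\Big),\qquad \nu(x)=\inf\{s>0:\Psi(x,s)\le1\}. \tag{3.1}$$

The sum is locally finite on $H\times(0,\infty)$, so $\Psi$ is $C^\infty$ there. The properties of $\theta$ give

$$\sup_n2^{-n}\ell_n(x)\le\nu(x)\le2\sup_n2^{-n}\ell_n(x).$$

Hence $\nu$ vanishes exactly on $C_\ell$ and is bounded on bounded sets. For $x\notin C_\ell$, the function $\Psi(x,\cdot)$ decreases from $+\infty$ to $0$, strictly while it is positive. Thus $\nu(x)$ is the unique root of $\Psi(x,s)=1$.

*Convexity.* The function $(a,s)\mapsto s\theta(a/s)$ is jointly convex and is nondecreasing in $a$. Therefore $s\Psi(x,s)-s$ is jointly convex, and the set $\{(x,s):\Psi(x,s)\le1\}$ is convex. It follows that $\nu$ is convex, and hence Lipschitz on bounded sets. The function $g_0=\chi\circ\nu$ is convex and nonnegative, with zero set $C_\ell$.

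*Smoothness.* Let $s=\nu(x)>0$ and $a_n=2^{-n}\ell_n(x)/s\in[0,1]$. Since $\theta$ is convex and $\theta(0)=0$,

$$-s\,\partial_s\Psi(x,s)=\sum_na_n\theta'(a_n)\ge\sum_n\theta(a_n)=1. \tag{3.2}$$

By the implicit function theorem, $\nu$ is $C^\infty$ outside $C_\ell$, with $D\nu=-D_x\Psi/\partial_s\Psi$.

Fix a ball $B$ and let $x\in B\setminus C_\ell$. Only $O(1/\nu(x))$ indices have $a_n>\frac12$. By uniformity, each partial derivative of $\Psi$ at $(x,\nu(x))$ is therefore bounded by a constant times a power of $1/\nu(x)$. Also, $1/|\partial_s\Psi|\le\nu(x)$ by (3.2). Repeated differentiation of the formula for $D\nu$ gives a bound of the same form for each $D^j\nu(x)$. As $\chi$ is flat at $0$, we obtain, for every $j\ge0$,

$$\|D^jg_0(x)\|\le K_j\nu(x)^2\le K_j'\|x-p\|^2\qquad(x\in B\setminus C_\ell,\ p\in B\cap C_\ell).$$

So $D^jg_0$, extended by zero to $C_\ell$, is differentiable at each point of $C_\ell$ with derivative zero. By induction on $j$, $g_0$ is $C^\infty$ on $H$.

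Let $S_\ell=(I+\nabla g_0)^{-1}$ and let $g_\ell$ be the Moreau envelope of $g_0$. Both are $C^\infty$ by the inverse function theorem, because $I+\nabla^2g_0\ge I$. The zero set of $g_\ell$ is $C_\ell$. Lemma 2.2(iii) now gives $S_\ell\in\mathcal S(H)$ and (i).

*Locality.* Let $z\notin C_\ell$ and $x=S_\ell z$. Then $x\notin C_\ell$, since otherwise $z=x+\nabla g_0(x)=x$. Choose an open ball $V$ around $x$ on which $\nu\ge s_0>0$. Let $K$ bound all members of $\mathcal L$ on $V$, and take $N$ with $2^{-N}K\le s_0/2$.

Suppose $\ell'$ has the same first $N$ terms as $\ell$. For $x'\in V$ and $s=\nu(x')$, all terms with $n>N$ in (3.1) vanish, both for $\ell$ and for $\ell'$. By uniqueness of the root, the two sequences define the same $\nu$, and hence the same $g_0$, on $V$. Consequently $S_{\ell'}=S_\ell$ and $g_{\ell'}=g_\ell$ on the neighborhood $S_\ell^{-1}(V)$ of $z$. □

Next, let $\Sigma$ be a finite or countable alphabet. We give $\Sigma^{\mathbb N}$ the product of the discrete topologies, which is completely metrizable. For $\omega\in\Sigma^{\mathbb N}$, let $\omega|n$ be the word formed by its first $n$ letters.

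**Definition 3.2** A *test family* on a Hilbert space $H_0$ is a uniform family $\{h_\sigma\}$, indexed by the finite words over $\Sigma$, such that

$$D_\omega=\bigcap_{n\ge1}h_{\omega|n}^{-1}(0)$$

is nonempty and bounded for every $\omega\in\Sigma^{\mathbb N}$.

Given a test family, let $H=H_0\times\mathbb R$. For $t\in[0,1]$ put $t_n=2^{-n}\lfloor2^nt\rfloor$ and

$$\ell_n(y,u)=h_{\omega|n}(y)+\chi(t_n-u)+\chi(u-t_n-2^{-n}). \tag{3.3}$$

As $n,\omega,t$ vary, these functions form a uniform family. Lemma 3.1 yields mappings $S_{\omega,t}\in\mathcal S(H)$ with

$$F(S_{\omega,t})=D_\omega\times\{t\}. \tag{3.4}$$

**Remark 3.3** The construction will use three directions. The objective varies along the first. The minimizer moves along the second as more letters of $\omega$ are revealed. The third, the coordinate $u$, prevents the algorithm from ever querying a fixed point.

## 4 Divergence analysis

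We prove two lemmas and then the three lower bounds.

**Lemma 4.1** *Fix a test family and a randomized algorithm. There are $t\in[0,1]$ and a null set of seeds with the following property. For every other seed and every $n$, the output $x_n(\omega)$ produced on $S_{\omega,t}$ is a locally constant function of $\omega$.*

*Proof* Call $(\omega',t')$ a *reference pair* if $\omega'$ is eventually constant and $t'\in[0,1]$ is a dyadic rational. There are countably many such pairs. For each of them and each $j$, the last coordinate of the center of the $j$th query on $S_{\omega',t'}$ is a real random variable.

Choose $t\in[0,1]$ that is not an atom of any of these countably many variables. Outside one null set of seeds, none of them equals $t$. Fix such a seed and any $\omega$.

Call $(\omega',t')$ *$N$-close* if $\omega'|N=\omega|N$ and $t'_N=t_N$. In that case the first $N$ functions (3.3) agree with those of $(\omega,t)$. For every $N$ there is an $N$-close reference pair.

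We show by induction on $j$ that, for some $N$, all $N$-close pairs produce the same first $j$ answers as $(\omega,t)$. This is trivial for $j=0$.

Suppose it holds for $j-1$ with some $N$. The $j$th query $\Phi$ is then the same for all $N$-close pairs, including a reference pair. So the last coordinate of its center differs from $t$, and by (3.4) the center is not in $F(S_{\omega,t})$.

Let $z$ solve (2.2) for $S_{\omega,t}$. If $z$ were a fixed point, then $0\in\Phi z$ and $z$ would be the center. Thus $z\notin F(S_{\omega,t})$. By Lemma 3.1(ii), after increasing $N$, all $N$-close pairs have the same germ at $z$. The point $z$ then solves (2.2) for each of them, so their $j$th answers agree. This completes the induction, and taking $t'=t$ proves the lemma. □

We record a consequence. Let $E(\omega)$ be a countable union of events, each given by a fixed Borel condition on finitely many of the $x_n(\omega)$. If $\omega^i\to\omega$, then almost every seed in $E(\omega)$ lies in $E(\omega^i)$ for all large $i$. By Fatou's lemma,

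$$\omega\mapsto\mathbb P(E(\omega))\ \text{ is lower semicontinuous.} \tag{4.1}$$

Now fix $k\ge2$ and consider the rooted tree of depth $k$ in which every node other than a leaf has $k$ children. Let $\Sigma$ be its set of leaves, and let $\Sigma_v$ be the set of leaves at or below a node $v$.

For a finite or infinite word $\sigma$ over $\Sigma$, let $N_v(\sigma)$ be the number of its letters outside $\Sigma_v$. We say that $\omega$ *settles in* $v$ if $N_v(\omega)<\infty$. The nodes in which $\omega$ settles form a path starting at the root.

**Lemma 4.2** *Let $\varepsilon>2/k$. Assign to each node $v$ a nonempty closed set $K_v\subset H$, so that the sets of any two siblings are at positive distance. Let $x_n(\omega)$ be random vectors in $H$ that, outside one null set, are locally constant in $\omega$. Then there are a node $v$ and a sequence $\omega$ settling in $v$ such that*

$$\mathbb P\big(x_n(\omega)\text{ converges to a point of }K_v\big)<\varepsilon.$$

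*Proof* Suppose that this probability is at least $\varepsilon$ whenever $\omega$ settles in $v$. Choose $\delta>0$ such that the sets of siblings are at distance at least $3\delta$. Let $W(\omega)$ be the event that every tail of $\{x_n(\omega)\}$ has diameter greater than $\delta$. Put $p_j=j(\varepsilon-1/k)$.

*Claim.* Let $0\le j\le k$, let $v$ have depth $k-j$, and let $\sigma$ be any finite word. Then some $\omega\in\sigma\Sigma_v^{\mathbb N}$ satisfies $\mathbb P(W(\omega))\ge p_j$.

Here $\sigma\Sigma_v^{\mathbb N}$ is the set of sequences that begin with $\sigma$ and continue in $\Sigma_v$. Since $p_k=k\varepsilon-1>1$, the claim gives a contradiction.

The claim is trivial for $j=0$. Assume it for some $j<k$, let $v$ have depth $k-j-1$, and put $X=\sigma\Sigma_v^{\mathbb N}$. For a child $w$ of $v$ and $N\ge1$, define

$$E_{w,N}(\omega)=\big\{\operatorname{diam}\{x_n(\omega):n\ge N\}>\delta\big\}\cup\big\{\operatorname{dist}(x_n(\omega),K_w)<\delta\text{ for some }n\ge N\big\}.$$

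By (4.1), the set

$$X_{w,N}=\{\omega\in X:\mathbb P(E_{w,N}(\omega))>p_j+\varepsilon-1/N\}$$

is open in $X$.

It is also dense. Let $\sigma'$ be a finite word over $\Sigma_v$. The induction hypothesis gives $\omega\in\sigma\sigma'\Sigma_w^{\mathbb N}\subset X$ with $\mathbb P(W(\omega))\ge p_j$. This $\omega$ settles in $w$, so convergence to a point of $K_w$ has probability at least $\varepsilon$. That event is disjoint from $W(\omega)$, and both are contained in $E_{w,N}(\omega)$. Hence $\omega\in X_{w,N}$.

By Baire's theorem, some $\omega$ belongs to all the sets $X_{w,N}$. The events $E_{w,N}(\omega)$ decrease with $N$, so their intersection $E_w$ has probability at least $p_j+\varepsilon$.

Outside $W(\omega)$, some tail has diameter at most $\delta$. Such a tail cannot come closer than $\delta$ to the sets of two different siblings. The $k$ events $E_w\setminus W(\omega)$ are therefore disjoint, and one of them has probability at most $1/k$. For that $w$,

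$$\mathbb P(W(\omega))\ge\mathbb P(E_w)-1/k\ge p_{j+1}.$$

This proves the claim. □

We can now prove the main result.

**Theorem 4.3** *Let $2\le r\le d-1$ and $c\in\mathbb R^d\setminus\{0\}$. For every randomized algorithm and every $\varepsilon>0$, there is $S\in\mathcal S(\mathbb R^d)$ with $\dim F(S)=r$ such that*

$$\mathbb P\big(x_n\text{ converges to a minimizer of }\langle c,\cdot\rangle\text{ over }F(S)\big)<\varepsilon.$$

*Proof* Take $k\ge2$ with $2/k<\varepsilon$ and use the tree above. Choose orthonormal coordinates $(y_1,\dots,y_{d-1},u)$ in which minimizing $\langle c,\cdot\rangle$ means maximizing $y_2$.

Assign to the nodes closed intervals $I_v=[a_v,b_v]$. The root receives $[0,1]$, and the children of $v$ receive disjoint subintervals of $I_v$. The convex function $\phi_v(s)=\chi(a_v-s)+\chi(s-b_v)$ vanishes exactly on $I_v$ and is at most $1$ on $[0,1]$. For a finite or infinite word $\sigma$, put

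$$\psi_\sigma(s)=\sum_v2^{-N_v(\sigma)}\big(1-\phi_v(s)\big),\qquad 2^{-\infty}=0.$$

These functions are concave. On $[0,1]$ they are nonnegative, and $\psi_{\omega|n}$ decreases to $\psi_\omega$.

Let $Y\subset\mathbb R^{d-1}$ be the polyhedron given by

$$0\le y_1\le1,\qquad y_2\ge-1,\qquad 0\le y_i\le1\ \ (3\le i\le r),\qquad y_i=0\ \ (i>r).$$

Write $Y$ as a finite system of affine inequalities $L_j(y)\le0$, and define

$$h_\sigma(y)=\sum_j\chi(L_j(y))+\chi\big(y_2-\psi_\sigma(y_1)\big). \tag{4.2}$$

This family is uniform, because the tree is finite and the coefficients $2^{-N_v(\sigma)}$ lie in $[0,1]$. Moreover,

$$D_\omega=\{y\in Y:y_2\le\psi_\omega(y_1)\}$$

is compact and has dimension $r$. So (4.2) is a test family. Choose $t$ by Lemma 4.1.

The positive coefficients in $\psi_\omega$ belong exactly to the nodes in which $\omega$ settles. The intervals of these nodes are nested, so $\psi_\omega$ attains its maximum exactly on the smallest of them. Hence, if $\omega$ settles in $v$, every minimizer of $\langle c,\cdot\rangle$ over $F(S_{\omega,t})$ lies in

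$$K_v=\{(y,u):y_1\in I_v\}.$$

The sets of siblings are at positive distance. Lemma 4.2 gives $\omega$ for which $S=S_{\omega,t}$ has the required property. □

If the algorithm is correct on all instances with a unique solution, it fails in a stronger sense.

**Theorem 4.4** *Let $c\in\mathbb R^3\setminus\{0\}$. Suppose that a randomized algorithm converges almost surely to the minimizer of $\langle c,\cdot\rangle$ over $F(S)$ for every $S\in\mathcal S(\mathbb R^3)$ for which this minimizer is unique. Then there is $S\in\mathcal S(\mathbb R^3)$ for which the minimizers form a segment of length one and, almost surely, every point of that segment is a cluster point of $\{x_n\}$.*

*Proof* Use the preceding coordinates with $d=3$ and $r=2$. Let $\Sigma=\mathbb N$, let $\{q_i\}$ be dense in $[0,1]$, and let $N_i(\sigma)$ count the letters of $\sigma$ different from $i$. In (4.2) take

$$\psi_\sigma(s)=\sum_{i\ge1}2^{-i-N_i(\sigma)}\big(1-(s-q_i)^2\big).$$

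These are concave quadratics with uniformly bounded coefficients, and $\psi_{\omega|n}$ decreases to $\psi_\omega\ge0$ on $[0,1]$. We again have a test family. Choose $t$ by Lemma 4.1.

If $\omega$ is eventually equal to $i$, the unique minimizer is $(q_i,2^{-i-N_i(\omega)},t)$. If $\omega$ is not eventually constant, then $\psi_\omega=0$ and the minimizers form the segment $J=[0,1]\times\{0\}\times\{t\}$.

Let $E_{i,N}(\omega)$ be the event that $\|x_n(\omega)-(q_i,0,t)\|<1/N$ for some $n\ge N$. The set

$$\{\omega:\mathbb P(E_{i,N}(\omega))>1-1/N\}$$

is open by (4.1). To see that it is dense, extend any finite word by $N$ letters different from $i$, and then by $i,i,\dots$. The resulting instance has a unique minimizer within $2^{-N}<1/N$ of $(q_i,0,t)$. By hypothesis, $E_{i,N}$ has probability one on this instance.

Baire's theorem gives an $\omega$ in all these sets. The events $E_{i,N}(\omega)$ decrease with $N$, so $\bigcap_NE_{i,N}(\omega)$ has probability one for each $i$. Almost surely, all points $(q_i,0,t)$ are cluster points, and hence so are all points of $J$. In particular the iterates diverge. Thus $\omega$ is not eventually constant, and $J$ is the set of minimizers. □

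In infinite dimensions, uniqueness of the solution does not help.

**Theorem 4.5** *Let $c\in\ell_2\setminus\{0\}$. For every randomized algorithm and every $\varepsilon>0$, there is $S\in\mathcal S(\ell_2)$ such that $\langle c,\cdot\rangle$ has a unique minimizer $x^*$ over $F(S)$ and*

$$\mathbb P\big(\|x_n-x^*\|\to0\big)<\varepsilon.$$

*Proof* Use the tree with $2/k<\varepsilon$. Let $H_0=\mathbb R\times\prod_v\ell_2$, with points $y=(a,(y_v)_v)$ and $y_v=(y_{v,i})_{i\ge0}$. Identify $\ell_2$ isometrically with $H_0\times\mathbb R$, so that minimizing $\langle c,\cdot\rangle$ means maximizing $a$. Put

$$\psi_\sigma(y)=\sum_v\Big[4^{-N_v(\sigma)}\big(2+y_{v,N_v(\sigma)}\big)-\sum_{i\ge0}4^{-i}y_{v,i}^2\Big],$$

where the first term in the bracket is zero if $N_v(\sigma)=\infty$. For finite words define

$$h_\sigma(y)=\chi(-1-a)+\sum_v\chi(\|y_v\|^2-1)+\chi\big(a-\psi_\sigma(y)\big).$$

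The $\psi_\sigma$ are concave quadratics whose constant, linear and quadratic parts are uniformly bounded in norm. So the family $\{h_\sigma\}$ is uniform. For $\|y_v\|\le1$ we have

$$0\le4^{-N-1}(2+y_{v,N+1})\le4^{-N}\le4^{-N}(2+y_{v,N}).$$

Hence $\psi_{\omega|n}$ decreases to $\psi_\omega$ when all $\|y_v\|\le1$, and

$$D_\omega=\{y:\|y_v\|\le1\text{ for all }v,\ -1\le a\le\psi_\omega(y)\}.$$

This set is bounded and contains $0$. Choose $t$ by Lemma 4.1.

Each bracket in $\psi_\omega$ has a unique maximizer. It is one half of the $N_v(\omega)$th unit vector if $\omega$ settles in $v$, and it is $0$ otherwise. Thus $\langle c,\cdot\rangle$ has a unique minimizer over $F(S_{\omega,t})$. If $\omega$ settles in $v$, this minimizer lies in

$$K_v=\{(y,u):\|y_v\|=\tfrac12,\ y_w=0\text{ for every other node }w\text{ of the same depth}\}.$$

The sets of siblings are at distance at least $\frac12$, and Lemma 4.2 completes the proof. □

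**Remark 4.6** These theorems relate to earlier work as follows.

(i) Since $F(S)=\operatorname{argmin}g$, they apply to simple bilevel problems with a linear upper objective, a $C^\infty$ lower objective and a known lower optimal value. Compared with [19], they exclude convergence itself and place no restriction on the span of the iterates.

(ii) By Theorem 4.4, no modification of the methods in [8, 15, 16] within our model turns their distance conclusion into convergence on all instances.

(iii) By Theorem 4.5, even the distance conclusion is unattainable in $\ell_2$ without further assumptions.

## 5 A convergent method for the remaining dimensions

In this section we assume that:

1. $S:\mathbb R^d\to\mathbb R^d$ is a continuous quasipseudocontraction, $C=F(S)$ and $r=\dim C$;
2. $G$ is a known maximal monotone operator with domain $\mathbb R^d$;
3. the solution set $\Omega$ of (1.1) is nonempty.

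By Lemma 2.2(i), $\Omega$ is closed and convex. Let $\{z_i\}$ enumerate $\mathbb Q^d$, and let $\Delta(x,y,z)$ be the area of the triangle with vertices $x,y,z$.

**Algorithm 1** For $n=1,2,\dots$:

*Step 1.* Evaluate $Sz_n$ and form

$$O_n=\{x:\langle z_i-Sz_i,z_i-x\rangle\ge0\text{ for }i\le n\},\qquad Q_n=\operatorname{conv}\{z_i:i\le n,\ Sz_i=z_i\}.$$

*Step 2.* If $Q_n$ has an interior point, set

$$\delta_n=\sup_{x\in O_n}\frac{\operatorname{dist}(x,Q_n)}{1+\|x\|^2}. \tag{5.1}$$

Otherwise, set

$$\delta_n=\sup_{x,y,z\in O_n}\frac{\Delta(x,y,z)}{(1+\|x\|^2)(1+\|y\|^2)(1+\|z\|^2)}. \tag{5.2}$$

*Step 3.* Put $\lambda_n=\sqrt{\delta_n}+1/n$ and output the solution $x_n$ of

$$0\in Gx_n+\lambda_nx_n+N_{O_n}(x_n). \tag{5.3}$$

By Lemma 2.1, $Q_n\subset C\subset O_n$, and the polyhedra $O_n$ decrease to $C$. Hence every cluster point of a sequence whose $n$th term lies in $O_n$ belongs to $C$.

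**Lemma 5.1** *Algorithm 1 is well defined. If $r\in\{0,1,d\}$, then $\delta_n\to0$.*

*Proof* The sets $Q_n$ increase, and $2\Delta(x,y,z)\le\|x\|\|y\|+\|y\|\|z\|+\|z\|\|x\|$. So both quotients are bounded, and they tend to zero, uniformly in $n$, as any argument tends to infinity. Thus $\delta_n$ is finite, and (5.3) has a unique solution by Lemma 2.2(i).

Suppose that $\delta_n>a>0$ along a subsequence. Points at which the quotient exceeds $a$ remain bounded, so we may assume that they converge to points of $C$.

If $r=d$, then $\bigcup_nQ_n$ is dense in $C$, and (5.1) is used for all large $n$. Its numerator tends to zero along the chosen points, a contradiction. If $r\le1$ and $r<d$, then (5.2) is always used. Every triangle in $C$ has area zero, which is again a contradiction. □

**Theorem 5.2** *Under assumptions 1–3, if $r\in\{0,1,d\}$, then Algorithm 1 converges to the minimum-norm point of $\Omega$. In particular, this holds for every $r$ when $d\le2$.*

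*Proof* Let $p=P_\Omega0$, and choose $w\in Gp$ with

$$\langle w,y-p\rangle\ge0\qquad(y\in C). \tag{5.4}$$

By (5.3), there is $w_n\in Gx_n$ with

$$\langle w_n+\lambda_nx_n,\,y-x_n\rangle\ge0\qquad(y\in O_n). \tag{5.5}$$

Take $y=p$ and use monotonicity. This shows that the convex function $x\mapsto\langle w+\lambda_nx,x-p\rangle$ is nonpositive at $x_n$. It vanishes at $p$.

Put $R=\|p\|+1$, and let $y_n$ be the point of the segment $[p,x_n]$ at distance $\min\{R,\|x_n-p\|\}$ from $p$. Then $y_n\in O_n$ and

$$\langle w,y_n-p\rangle+\lambda_n\langle y_n,y_n-p\rangle\le0. \tag{5.6}$$

It suffices to prove that $y_n\to p$. Suppose instead that $y_n\to\bar y\ne p$ along a subsequence. Then $\bar y\in C$, so $r\ge1$. Since $\lambda_n\to0$, (5.4) and (5.6) give

$$\langle w,\bar y-p\rangle=0. \tag{5.7}$$

We claim that, for some constant $K$ and all large $n$,

$$\langle w,y_n-p\rangle\ge-K\delta_n. \tag{5.8}$$

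If $r=d$, then $\operatorname{dist}(y_n,C)=O(\delta_n)$ by (5.1), and (5.8) follows from (5.4). If $r=1<d$, let $L$ be the line through $p$ and $\bar y$. By (5.2),

$$\operatorname{dist}(y_n,L)=\frac{2\Delta(y_n,p,\bar y)}{\|\bar y-p\|}=O(\delta_n).$$

By (5.7), $w$ is orthogonal to the direction of $L$, so (5.8) holds in this case too.

From (5.6) and (5.8) we get $\langle y_n,y_n-p\rangle\le K\delta_n/\lambda_n\le K\sqrt{\delta_n}$. In the limit,

$$\|\bar y-p\|^2\le-\langle p,\bar y-p\rangle. \tag{5.9}$$

Thus $\|\bar y-p\|\le\|p\|<R$, so $x_n=y_n$ eventually along the subsequence.

By Lemma 2.2(ii), a further subsequence of $\{w_n\}$ converges to an element of $G\bar y$. Passing to the limit in (5.5) for $y\in C$ gives $\bar y\in\Omega$. Then $\langle p,\bar y-p\rangle\ge0$, because $p=P_\Omega0$. Now (5.9) forces $\bar y=p$, a contradiction. □

**Remark 5.3** Algorithm 1 needs no Lipschitz constant and no error bound. It does use exact values of $S$, including the test $Sz_i=z_i$. Its purpose is to locate the boundary of Theorem 4.3, and we make no claim about its efficiency.

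The next result shows that the conclusion of Theorem 4.3 cannot be strengthened to probability exactly zero on a single instance.

**Proposition 5.4** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex. There is a randomized algorithm that converges with positive probability to a solution of (1.2) for every continuous quasipseudocontraction $S$ for which a solution exists. There is also a deterministic algorithm that converges to the solution whenever it is unique.*

*Proof* Consider the countably many affine subspaces $E$ obtained by fixing some coordinates, possibly none, at rational values. Choose one at random, giving each positive probability. Let $x_n$ minimize $\varphi(x)+\|x\|^2/n$ over $O_n\cap E$, with $x_n=0$ if this set is empty.

Some $E$ meets the solution set $\Omega$ in exactly one point $p$. Indeed, a suitable set of $\dim\Omega$ coordinates parametrizes the affine hull of $\Omega$. The image of $\Omega$ in these coordinates has nonempty interior, so it contains a rational point.

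For this $E$, suppose that $\|x_n-p\|\ge a>0$ along a subsequence. Let $y_n\in[p,x_n]$ be at distance $a$ from $p$. By convexity, $y_n\in O_n\cap E$ and $\varphi(y_n)\le\varphi(p)+\|p\|^2/n$. Any cluster point of $\{y_n\}$ is then a second point of $\Omega\cap E$, which is impossible. Hence $x_n\to p$.

If $\Omega$ is a singleton, the same argument applies with $E=\mathbb R^d$. □

## 6 Applications

### 6.1 System of convex minimization problems with fixed-point constraint

Let $\varphi_i:\mathbb R^d\to\mathbb R$ and $\gamma_j:H_2\to\mathbb R$ be finitely many convex functions, where $H_2$ is a Hilbert space, and let $A:\mathbb R^d\to H_2$ be linear. For real-valued objectives, the problem of [1, Sect. 5.2] is to find

$$x^*\in\bigcap_i\operatorname*{argmin}_{F(S)}\varphi_i\quad\text{such that}\quad Ax^*\in\bigcap_j\operatorname*{argmin}_{H_2}\gamma_j. \tag{6.1}$$

**Corollary 6.1** *A deterministic algorithm that converges to a solution of every solvable problem (6.1), with $S$ a Lipschitz quasipseudocontraction given by its values and the other data known, exists if and only if $d\le2$.*

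*Proof* Put $\varphi=\sum_i\varphi_i+\sum_j\gamma_j\circ A$. If (6.1) is solvable, its solutions are exactly the minimizers of $\varphi$ over $F(S)$. For $d\le2$, apply Theorem 5.2 with $G=\partial\varphi$. For $d\ge3$, apply Theorem 4.3 with one linear $\varphi_1$ and $\gamma_1=0$. □

Thus [1, Theorem 5.3] does not hold with the minima taken over $F(S)$, and no other algorithm repairs it under the same assumptions. This does not conflict with [1, Theorem 4.4].

### 6.2 The range of the viscosity coefficient

When all the monotone operators in [1, Theorem 4.4] vanish, its limit is the solution of (1.3) for a contraction $f$. The endpoint $\rho=1$ is settled as follows.

**Corollary 6.2** *A deterministic algorithm that converges to a solution of every solvable problem (1.3) in $\mathbb R^d$, with $f$ known and nonexpansive and $S$ a Lipschitz quasipseudocontraction given by its values, exists if and only if $d\le2$. In $\ell_2$, no strongly convergent algorithm exists even for the problems with a unique solution.*

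*Proof* For $d\le2$, apply Theorem 5.2 to the continuous monotone operator $G=I-f$. For the negative statements take $f(x)=x-c$ with $c\ne0$. Then (1.3) says that $x^*$ minimizes $\langle c,\cdot\rangle$ over $F(S)$, and Theorems 4.3 and 4.5 apply. □

## 7 Conclusion

We determined, in terms of $d$ and $r=\dim F(S)$, when a black-box method can converge on all solvable monotone inclusions over the fixed-point set of a continuous quasipseudocontraction on $\mathbb R^d$. For maximal monotone operators with full domain and exact evaluations, this is possible exactly when $r\in\{0,1,d\}$. For the other values of $r$, no positive success probability can be guaranteed uniformly, even for a linear objective and a smooth firmly nonexpansive mapping. In $\ell_2$, strong convergence cannot be guaranteed even when the solution is unique. Beyond the plane, extending the convergence theorem of [1] to an active fixed-point constraint, or to $\rho=1$, therefore requires additional assumptions on the problem.
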